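# The Exact Learning Curve of Kernel Methods on Random Regular Languages

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much of a typical regular language can be learned by a kernel method. The target is a uniformly random $n$-state automaton over $k$ letters, and the examples are long uniformly random strings. We prove that with $k^{tn}$ examples, or $k^{tn}$ features, the smallest squared error attainable with any kernel tends to $e^{-t}$. The universal regular kernel of Kontorovich and Nadler attains this curve, and so does a lookup table indexed by about $tn$ final letters of the string.

We also find the limiting misclassification rate of interpolation with the universal kernel. On samples of size up to $\exp(n^{1-\varepsilon})$, we show that no kernel has a margin of larger order than that of a rote memorizer. Random binary automata are learnable in polynomial time by other means, so they separate kernel methods exponentially from general learning algorithms. The proofs rest on a local surgery on the automaton, which shows that each letter adds the maximal amount of von Neumann entropy to a covariance operator.

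**Keywords:** grammar induction, random automaton, universal kernel, learning curve, margin, von Neumann entropy

## 1. Introduction

We first recall the problem and what is known about it, and then state our results.

### 1.1 Background

Learning a deterministic finite automaton (DFA) from labeled strings is cryptographically hard in the worst case (Kearns and Valiant, 1994), while random automata have long appeared easier in experiments (Lang, 1992). Kontorovich and Nadler (2009) proposed to replace the search for a small automaton by the search for a hyperplane. Their universal kernel counts the automata of bounded size that accept two given strings, and it makes the languages of all those automata linearly separable. Their experiments suggested that random automata can be learned efficiently in this way. They closed by asking for the complexity of learning typical automata, and for the sample margin of such automata under natural distributions on strings.

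For unrestricted algorithms, much is now known. Fish and Reyzin (2017) proposed to predict the label of a uniform string from a long suffix, and reduced the analysis to a conjecture on the meeting time of two runs. For two letters, Cheng (2026) refuted the conjecture by showing that two runs are still apart after $tn$ steps with probability tending to $e^{-t}$. The same paper gives a polynomial-time learner for random binary DFAs under the uniform distribution, based on nonlinear functions of the label moments.

These results leave open what hyperplanes can do. The statistical query lower bounds of Angluin et al. (2010) for random DFAs use distributions that depend on the target. Those of Giapitzakis et al. (2025) concern automata built from transpositions over a growing alphabet. General lower bounds for linear methods (Ben-David et al., 2002; Kamath et al., 2020; Hsu, 2025) rest on counting, or on the near-orthogonality of the targets. Random automata are far from orthogonal at the scale needed here. Their covariance operator has an eigenvalue of at least $1/n$, so the usual bound through its top eigenvalue is void beyond $n$ examples. We know of no earlier superpolynomial lower bound for kernel methods on uniformly random DFAs and uniform strings.

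### 1.2 What a Kernel Can Learn

Fix an alphabet $\Sigma$ of size $k\ge2$ and let $Q=\{1,\dots,n\}$. A random automaton $A=(\delta,f)$ has initial state $1$, independent uniform transitions $\delta(q,a)\in Q$, and independent uniform labels $f(q)\in\{\pm1\}$. We write $q\cdot x$ for the state reached from $q$ on the string $x$. The target is $\chi_A(x)=f(1\cdot x)$.

Strings are uniform in $\Sigma^\ell$, and norms of functions are taken in $L^2$ of this distribution. The learner receives independent strings $S=(x_1,\dots,x_m)$ and their label vector $Y$. Limits are as $n\to\infty$, and "with high probability" means with probability tending to one.

A *kernel method* fixes a kernel $K$ independently of $A$ and outputs a function $\sum_i\alpha_iK(\cdot,x_i)$. The coefficients may depend on the labels in any way. The output therefore lies in a space of dimension at most $m$ that is independent of $A$. The same holds for any method that combines $m$ features chosen in advance, however many examples it sees.

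The normalized universal kernel $K_n(x,y)$ is the fraction of DFAs with at most $n$ states that accept both $x$ and $y$. Its interpolant is
$$\hat\psi(x)=K_n(x,S)\,K_n(S,S)^{+}\,Y,$$
where $+$ denotes the pseudoinverse. This is the exact-kernel form of the least squares rule `Regress`, whose success Kontorovich and Nadler (2009, Section 8.1) reported as unexplained.

Let $W_t\in[-1,1]$ be the Wright–Fisher diffusion $dW_t=\sqrt{1-W_t^2}\,dB_t$ with $W_0=0$. Our main result is the following.

**Theorem 1** *Let $t>0$, $m=k^{tn+o(n)}$ and $\liminf \ell/n>t$.*

*(a) Let $V\subseteq L^2(\Sigma^\ell)$ be any subspace of dimension at most $m$, possibly random but independent of $A$. With high probability,*
$$\min_{\psi\in V}\|\chi_A-\psi\|^2\ \ge\ e^{-t}-o(1).$$

*(b) The universal kernel attains this bound: $\|\chi_A-\hat\psi\|^2\to e^{-t}$ in probability.*

*(c) The misclassification rate of $\operatorname{sgn}\hat\psi$ tends in probability to $\frac12(1-\mathbf E|W_t|)$.*

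Thus, on long strings, the number of examples that the best kernel needs for a fixed squared error $\varepsilon\in(0,1)$ is
$$k^{(1+o(1))\,n\ln(1/\varepsilon)}.$$
With $e^{o(n)}$ examples, the output of every kernel method is asymptotically orthogonal to the target.

Our second result answers the question about the sample margin. For an embedding $\phi$ of strings in a Hilbert space, put $\hat\gamma=\sup_{\|w\|\le1}\min_iY_i\langle w,\phi(x_i)\rangle$. The rote memorizer maps distinct strings to orthonormal vectors, and achieves margin $1/\sqrt m$ for every target.

**Theorem 2** *Let $0<\varepsilon<1$, $\ell\ge n$ and $m\le\exp(n^{1-\varepsilon})$. Let $\phi$ be any embedding, independent of $A$ and $S$, with $\|\phi(x)\|\le1$ for all $x$.*

*(a) For every $c>0$, we have $\limsup\mathbf P\{\hat\gamma>c/\sqrt m\}\le c^{-2}$.*

*(b) With high probability, every $w$ with $\|w\|\le\exp(n^{1-\varepsilon})$ has hinge loss*
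$$\mathbf E_x\max\{0,1-\chi_A(x)\langle w,\phi(x)\rangle\}\ge\tfrac12-o(1).$$

*(c) For the universal kernel, $\mathbf E\hat\gamma^{-2}\le(4+o(1))m$. Its sample margin is therefore of exact order $m^{-1/2}$ in probability.*

Most of the work goes into Theorem 1(a). We subtract from $\chi_A$ its conditional expectation given the last $s$ letters, and show that the residual is almost orthogonal to every fixed space of dimension $k^{s-\Omega(n)}$. When $s$ is a large multiple of $n$, a run uses most of its transitions many times, and we cannot treat its steps as fresh random choices.

Instead we work one letter at a time. Shortly after any given position, two runs are likely to cross a pair of transitions that they will not use again. Redirecting these transitions shows that different letters at that position produce nearly orthogonal features. An entropy inequality then adds up the contributions of all $s$ letters. Accumulating entropy letter by letter is in the spirit of Nayak's (1999) lower bound for quantum automata.

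### 1.3 Outline of Paper

Section 2 fixes notation, and Section 3 collects estimates on the runs of a typical automaton. The surgery is carried out in Section 4 and the entropy argument in Section 5. Theorem 1 is proved in Section 6 and Theorem 2 in Section 7. Section 8 discusses the scope of the results and lists open questions.

## 2. Preliminaries

Throughout, $h=\lceil\ln^3n\rceil$. We write $X_s$ for the conditional expectation of $\chi_A(x)$ given the last $s$ letters of $x$, with $A$ held fixed. The *residual* is $R_s=\chi_A-X_s$. For a pair of states $u=(u_1,u_2)$, put
$$g_u(y)=f(u_1\cdot y)-f(u_2\cdot y).$$
We write $g_u^\delta$ when the transition table must be shown.

Let $Q^{(r)}$ be the set of $r$-tuples of distinct states. Let $P_r$ be the substochastic matrix on $Q^{(r)}$ that moves all $r$ states by one common uniform letter, discarding outcomes in which two of them meet. Define
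$$\nu_r(y)=n^{-r}\sum_{x\in Q^{(r)}}P_r^h(x,y),\qquad c_r=P_r^h\mathbf 1.$$
The measure $\nu_r$ has mass at most one and is invariant under permuting coordinates.

We often expose the transitions of $\delta$ as runs use them. A *collision* occurs when a newly exposed target, or a newly drawn uniform starting state, has been seen before. In $O(h)$ exposures each collision has conditional probability $O(h/n)$. Hence, for fixed $c$,
$$\mathbf P\{\text{at least }c\text{ collisions}\}\le n^{-c+o(1)}.\tag{1}$$

A function $G$ on $\Sigma^j\times\Sigma^j$ acts on $L^2(\Sigma^j)$ through the matrix $k^{-j}G$. Its trace, eigenvalues and trace norm $\|G\|_*$ (the sum of the singular values) are those of this matrix. If $G(z,z')=\mathbf E[\alpha(z)\beta(z')]$ for random functions $\alpha,\beta$, then
$$\|G\|_*\le(\mathbf E\|\alpha\|^2)^{1/2}(\mathbf E\|\beta\|^2)^{1/2}.\tag{2}$$

A *density matrix* $\rho$ is positive semidefinite with trace one. Its von Neumann entropy is $H(\rho)=-\operatorname{Tr}\rho\ln\rho$. We use the operator monotonicity of the logarithm, and Klein's inequality $-\operatorname{Tr}\rho\ln\rho'\ge H(\rho)$ for density matrices $\rho,\rho'$.

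We also use the following case of the inequality of Alicki and Fannes (2004). Suppose that density matrices $\rho,\rho'$ on $\mathbb C^k\otimes\mathbb C^N$ have the same partial trace over $\mathbb C^k$, and that $\rho-\rho'$ has trace norm $\epsilon<1$. Then, whatever $N$ is,
$$|H(\rho)-H(\rho')|\le4\epsilon\ln k-2\epsilon\ln\epsilon-2(1-\epsilon)\ln(1-\epsilon).\tag{3}$$

## 3. Runs of a Typical Automaton

The results of this section are tools. The exposure method is standard for walks on random digraphs (Bordenave et al., 2018), and Quattropani and Sau (2023) applied it to runs that read independent words. For two runs reading a common binary word, Cheng (2026) proves estimates corresponding to (i)–(iii) below and uses the same second moment computation. We give proofs because we need more runs and all alphabets.

**Lemma 3** *For every fixed $r\ge1$, the following hold with high probability.*

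*(i) $P_r^j(x,y)\le n^{-r+o(1)}$ for all $x,y\in Q^{(r)}$ and $j\ge h$.*

*(ii) Every row of $P_r^{2h}-c_r\nu_r$ has $\ell_1$ norm at most $n^{-1/3}$. Hence for every subprobability measure $\mu$ and every $j\ge2h$, the measure $\mu P_r^j$ is within $n^{-1/3}$ of $c\nu_r$ for some $c\in[0,1]$.*

*(iii) Let $r$ runs start at independent uniform states and read a common uniform word. For $i=1,2$, the probability that they occupy at most $r-i$ states at time $10h$ is at most $n^{-i+o(1)}$. For $j\in\{h,3h,5h,7h\}$, the first meeting occurs at step $j+1$ with probability $(\binom r2+o(1))/n$.*

*(iv) $\sum_y\nu_r(y)f(y_1)\cdots f(y_r)=o(1)$.*

**Proof** (i) It suffices to treat $j=h$. Fix an integer $M$ and set $B=2r+3rM$. Choose $d$ with $2((B+1)d+1)\le k^{d/2}$. Call a directed graph *sparse* if no connected subgraph with at most $(B+1)d$ edges has more edges than vertices. By a union bound, the transition graph is sparse with probability $1-O(1/n)$.

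Let $h_0=\lceil\ln^2n\rceil$. Consider a sparse edge-labeled graph made of at most $B$ internally disjoint directed paths, each shorter than $h_0$. The walks of length $d$ from a given vertex cover at most $(B+1)d$ edges, and so at most one cycle. At most two of these walks can therefore share an endpoint, and there are at most $k^{d/2}$ of them. There are $k^{O(h_0)}$ such graphs, so only $k^{h/2+O(h_0)}$ words of length $h$ can be read in any of them.

Call $w_1,\dots,w_M\in\Sigma^h$ *generic* if none of them is such a word, and no factor of length $h_0$ occurs at two different places among them. Independent uniform words are generic except with probability $n^{-\omega(1)}$.

Fix generic words and $x,y\in Q^{(r)}$. Regard the $v_0$ distinct entries of $x$ and $y$ as seen, and expose the $rM$ runs from $x$. We claim that if the transition graph is sparse and $x\cdot w_i=y$ for all $i$, then the number $c$ of collisions is at least $rM$. If the exposed graph has $e$ edges and $v$ vertices, then $c=e-v+v_0$.

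Suppose that $c<rM$. Mark the entries of $x$ and $y$ and all vertices of in-degree or out-degree above one. The total excess of the in-degrees over one is at most $c$, and likewise for the out-degrees. The marked vertices therefore cut the graph into at most $B$ paths, and each run is a concatenation of whole paths.

Two runs on the same word never meet, since they end at different states. So a path that is traversed twice has its label at two different places in the words, and is shorter than $h_0$. By genericity, no run consists only of such paths. Each run thus contains an edge that is traversed just once in all the runs together. Delete one such edge from each run. Every vertex remains connected to an entry of $x$ or $y$, so $e-rM\ge v-v_0$. This says that $c\ge rM$, a contradiction.

By (1), we get $\mathbf E[\mathbb 1_{\{\text{sparse}\}}P_r^h(x,y)^M]\le n^{-rM+o(1)}$. Markov's inequality and a union bound show that some entry exceeds $n^{-r+\epsilon}$ with probability at most $n^{2r-\epsilon M+o(1)}+o(1)$. Take $M>2r/\epsilon$.

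(ii) Let $\tilde P(x,y)$ be the contribution to $P_r^h(x,y)$ of the words whose $r$ runs are disjoint simple paths. By (1), each row loses expected mass at most $n^{-1+o(1)}$. Let $\lambda$ be the length of the longest common suffix of independent uniform words $w,w'\in\Sigma^h$. We claim that, whether $x'=x$ or $x'$ is disjoint from $x$,
$$\mathbf E\sum_y\tilde P(x,y)\tilde P(x',y)=n^{-r}\,\mathbf E(1+\lambda)^r+O(n^{-r-1+o(1)}).\tag{4}$$

The case $w=w'$ has probability $k^{-h}$, which is negligible. For $w\ne w'$, expose the runs from $x$ on $w$, and then those from $x'$ on $w'$. On the event being counted, each run of the second group exposes a new transition and ends at a state already seen. It therefore makes a collision of its own.

By (1) we may assume that there are exactly $r$ collisions. Then the $i$th run of the second group joins the $i$th path of the first group at some step $h-j_i$, and follows it to the end. This is possible exactly when $0\le j_i\le\lambda$. Each choice of $(j_1,\dots,j_r)$ has probability $n^{-r}(1-O(n^{-1+o(1)}))$, which proves (4).

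Expanding the square, (4) gives $\mathbf E\sum_y(\tilde P(x,y)-\tilde P(x',y))^2\le n^{-r-1+o(1)}$ for disjoint $x,x'$. By Cauchy–Schwarz and averaging over $x'$,
$$\mathbf E\|P_r^h(x,\cdot)-\nu_r\|_1\le n^{-1/2+o(1)}.$$
Thus $\sum_x\|P_r^h(x,\cdot)-\nu_r\|_1\le n^{r-2/5}$ with high probability. Multiplying on the left by $P_r^h$ and using (i) proves (ii).

(iii) Losing $i$ states requires $i$ collisions, so the first assertion follows from (1) and Markov's inequality. By inclusion–exclusion, it also reduces the second assertion to $r=2$.

Let $\Lambda$ be the probability, given $\delta$, that two runs first meet at step $j+1$. Expose one run and then the other. If there is only one collision, the first run is a simple path, and the second lands on its endpoint at step $j+1$. Hence $\mathbf E\Lambda=(1+o(1))/n$.

For two independent trials on the same table, the second run of each trial needs a collision of its own. If there are only two collisions, the trials are disjoint and each has the form just described. Hence $\mathbf E\Lambda^2=(1+o(1))/n^2$, and Chebyshev's inequality applies.

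(iv) Given $\delta$, the second moment of the sum is at most $r!\max_y\nu_r(y)$, which is $o(1)$ by (i). ■

By a diagonal argument, there are sets of automata, of probability tending to one, on which Lemma 3 holds for every fixed $r$ once $n$ is large. We call these automata *typical*.

**Lemma 4** *Let $s/n\to t\in[0,\infty)$ and $10h\le s\le\ell-h$. Along any sequence of typical automata, $X_s$ converges in distribution to $W_t$. In particular, $\|R_s\|^2\to e^{-t}$.*

**Proof** Let $\tau$ be the first meeting time of $r\ge2$ runs, and put $E=P_r^{2h}-c_r\nu_r$. Then
$$P_r^{8h}=\sum_{i=0}^3(E^ic_r)\,\nu_rP_r^{(6-2i)h}+E^4.$$
Apply both sides to the function that gives the probability of a meeting at the next step. By Lemma 3(ii) and (iii), we get $\mathbf P_x\{\tau=8h+1\}=(\binom r2c_r(x)+o(1))/n$ uniformly in $x$. By the Markov property, uniformly in $j\ge0$ and in the initial law,
$$\mathbf P\{\tau=j+8h+1\}=\frac1n\Big(\tbinom r2\,\mathbf P\{\tau>j+h\}+o(1)\Big).\tag{5}$$

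Call an initial law *calm* if $\mathbf P\{\tau\le8h\}=o(1)$. For a calm law, (5) shows that $\tau/n$ tends to an exponential variable of rate $\binom r2$.

For each $j\ge h$, Lemma 3(i) and (iii) bound by $n^{-2+o(1)}$ the probability that the runs are distinct at time $j$ and occupy at most $r-2$ states at time $j+10h$. Sum this over $O(n)$ values of $j$. With probability $1-o(1)$, only two runs meet at time $\tau$, and the other $r-2$ then form a calm tuple.

The $r$th moment of $X_s$ is $\mathbf E\prod_{i\le r}f(q_i\cdot y)$, where $y\in\Sigma^s$ is uniform and the $q_i$ are independent with law $P_1^{\ell-s}(1,\cdot)$. This initial law is calm by Lemma 3(i) and (iii). Two runs that have met contribute the factor $1$, so we delete them. By induction, on the time scale $n$ the number of remaining runs tends to the chain that jumps from $r$ to $r-2$ at rate $\binom r2$.

A meeting in the last $2h$ steps has probability $o(1)$. The outcomes in which some runs remain at time $s-2h$ therefore contribute $o(1)$, by Lemma 3(ii) and (iv). So the $r$th moment tends to the probability $M_r(t)$ that the chain has reached $0$ by time $t$. These functions satisfy $M_0=1$, $M_1=0$ and
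$$M_r'=\tbinom r2(M_{r-2}-M_r),\qquad M_r(0)=0\qquad(r\ge2).$$
By Itô's formula, the moments of $W_t$ satisfy the same equations. Finally, $\|R_s\|^2=1-\|X_s\|^2\to1-M_2(t)=e^{-t}$. ■

## 4. Different Letters Give Nearly Orthogonal Features

View $g_u(y)$, as a function of $(A,u)$, as the feature vector of the string $y$. The next lemma says that the features of the strings beginning with $pa$ and of those beginning with $pa'$ lie essentially in orthogonal subspaces. It is important that the bound is in trace norm. A polynomially small bound on the individual inner products would be of no use for a matrix of exponential size.

**Lemma 5** *Fix $L>0$, and let $u$ be uniform in $Q^2$ and independent of $A$. For a word $p$ with $|p|\le2h$, letters $a\ne a'$, a length $4h\le j\le Ln$ and a weight $0\le c(A)\le1$, put*
$$G(z,z')=\mathbf E\big[c(A)\,g_u(paz)\,g_u(pa'z')\big],\qquad z,z'\in\Sigma^j.$$
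*Then $\|G\|_*=o(1)$, uniformly in $p,a,a',j$ and $c$.*

**Proof** Fix integers $d$ and $b$, to be chosen independently of $n$. Let $z\in\Sigma^j$ be uniform, and write $q_e(\tau)=u_e\cdot paz_1\cdots z_\tau$ for $e=1,2$. For $1\le i\le b$, put
$$\tau_i=i(d+1)-1,\qquad w_i=z_1\cdots z_{\tau_i+1},\qquad z=w_iz^{(i)}.$$

*Step 1: finding transitions that are used only once.* Let $T_i$ be the event that

- the two runs from $u$ up to $q_1(\tau_i)$ and $q_2(\tau_i)$ are disjoint simple paths, and
- each of the $2d$ states $q_e(\tau)$ with $\tau_i-d<\tau\le\tau_i$ has exactly one incoming transition.

This event depends on $z$ only through $w_i$. The first condition holds with probability $1-o(1)$. Given the paths, the second says that $kn-O(h)$ independent targets avoid $2d$ given states. So $\mathbf P(T_i)\to\xi:=e^{-2kd}$, and likewise $\mathbf P(T_i\cap T_{i'})\to\xi^2$ for $i\ne i'$. Hence
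$$N:=\frac1{b\xi}\sum_{i=1}^b\mathbb 1_{T_i}\quad\text{satisfies}\quad\mathbf E(N-1)^2\le\frac1{b\xi}+o(1).\tag{6}$$

Let $B_i$ be the event that one of the two runs visits $q_1(\tau_i)$ or $q_2(\tau_i)$ at some time $\tau\in(\tau_i,j]$. We claim that
$$\mathbf P(T_i\cap B_i)\le8L\xi k^{-d}+o(1).\tag{7}$$

A visit by time $\tau_i+4h$ needs a collision, and so has probability $o(1)$. On $T_i$, a later visit to $q_e(\tau_i)$ at time $\tau$ requires the run to be at $q_e(\tau_i-d)$ at time $\tau-d$ and then to read $d$ prescribed letters.

Let $\pi=\nu_1P_1^h$ be the law of a uniform state after $2h$ uniform letters. For typical $A$, Lemma 3(i) and (ii) show that after $3h$ or more steps, a run from any state is at $q$ with probability at most $\pi(q)+n^{-5/4}$. Given $A,u,w_i$, each of the at most $4Ln$ possible late visits therefore has probability at most
$$k^{-d}\big(\pi(q_e(\tau_i-d))+n^{-5/4}\big).$$

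It remains to average $\pi(q_e(\tau_i-d))$. Condition on the two paths and on $T_i$. The other transitions are then independent and uniform on $n-2d$ states. Expose an auxiliary run of $2h$ steps from a uniform state. To end at $q_e(\tau_i-d)$ with only one collision, it must land on path $e$ some number $i'\ge0$ of steps before that state, at time $2h-i'$, and then read the correct $i'$ letters. The conditional expectation is thus at most
$$\sum_{i'\ge0}\frac{k^{-i'}}{n-2d}+n^{-2+o(1)}\le\frac{2+o(1)}n.$$
This proves (7).

*Step 2: redirecting them.* Draw an independent uniform pair $\zeta\in Q^2$. On $T_i$, let $\delta_i$ be obtained from $\delta$ by redirecting the transition $(q_e(\tau_i),z_{\tau_i+1})$ to $\zeta_e$, for $e=1,2$. Let $v_i=u\cdot paw_i$ be the pair of old targets. Outside $B_i$, the runs from $v_i$ never use the altered transitions, so $g^{\delta_i}_{v_i}(z^{(i)})=g^\delta_u(paz)$. Define
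$$\alpha(z)=\frac1{b\xi}\sum_i\mathbb 1_{T_i}\,g^{\delta_i}_{v_i}(z^{(i)}),\qquad N'=\frac1{b\xi}\sum_i\mathbb 1_{T_i\cap B_i}.$$
Then $|\alpha(z)-g_u(paz)|\le2|N-1|+4N'$. Since $0\le N'\le N$, we have $N'^2\le N'+N|N-1|$.

Let $\epsilon>0$. By (6) and (7), choosing first $d$ and then $b$ large gives $\mathbf E(\alpha(z)-g_u(paz))^2\le\epsilon^2$ for all large $n$. By (2), the function
$$G'(z,z')=\mathbf E[c(A)\,\alpha(z)\,g_u(pa'z')]$$
satisfies $\|G-G'\|_*\le2\epsilon$. It now suffices to prove that $\|G'\|_*=o(1)$ for fixed $d$ and $b$.

*Step 3: averaging over the starting pair.* Split $G'$ according to $i$ and the value $w$ of $w_i$. This gives $G'=(b\xi)^{-1}\sum_wG_w$ with a bounded number of terms. Here $G_w(z,z')$ vanishes unless $z=w\bar z$, in which case
$$G_w(w\bar z,z')=\mathbf E\big[c(A)\,\mathbb 1_{T_i}\,g^{\delta_i}_{v_i}(\bar z)\,g^\delta_u(pa'z')\big].$$

Fix $w$ and $u$, and consider the tables for which the two runs are disjoint simple paths up to time $\tau_i$. These paths do not use the two redirected transitions. On this set, the map $(\delta,\zeta)\mapsto(\delta_i,v_i)$ is therefore an involution, and it preserves the uniform measure. Changing variables gives
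$$G_w(w\bar z,z')=\mathbf E\big[g_v^{\tilde\delta}(\bar z)\,\beta(z')\big],\qquad\beta(z')=\mathbf E_u\big[\gamma(u)\,g_u^{\delta[u]}(pa'z')\big],$$
where $(\tilde\delta,f,v)$ is uniform.

In this formula, $\delta[u]$ is obtained from $\tilde\delta$ by redirecting to $v$ the two transitions that the runs from $u$ use for the last letter of $paw$. The weight $\gamma(u)\in[0,1]$ depends on $(\tilde\delta,f,v,u)$ but not on $z'$. If the paths are not disjoint and simple, we set $\gamma(u)=0$ and $\delta[u]=\tilde\delta$. The purpose of the change of variables is that the first factor no longer involves $u$.

By (2), it is enough to show that $\mathbf E\|\beta\|^2=o(1)$. With $u'$ an independent copy of $u$,
$$\|\beta\|^2\le\mathbf E_{u,u'}|\Delta|,\qquad\Delta=\mathbf E_{z'}\big[g_u^{\delta[u]}(pa'z')\,g_{u'}^{\delta[u']}(pa'z')\big].$$

Expose in $\tilde\delta$ the four runs from $(u,u')$ on $paw$, and the four runs on $pa'z'_1\cdots z'_{2h}$. With probability $1-o(1)$ there is no collision. Since $a\ne a'$, the latter four runs then remain distinct and use none of the redirected transitions.

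Now consider the four runs in $\Delta$ after they have read $pa'z_1'\cdots z'_{2h}$. By the last paragraph and Lemma 3(ii), for all but an $o(1)$ fraction of the choices of $(\tilde\delta,f,v,u,u')$, their joint law is within $o(1)$ in $\ell_1$ of a multiple of the measure $\nu_4$ of $\tilde\delta$. Given that they are at $(y_1,\dots,y_4)$, the conditional expectation of the product is
$$\big\langle g^{\delta[u]}_{(y_1,y_2)},\,g^{\delta[u']}_{(y_3,y_4)}\big\rangle_{L^2(\Sigma^{j-2h})}.$$
This is bounded by $4$ in absolute value, and it changes sign when $y_1$ and $y_2$ are exchanged. Its integral against the symmetric measure $\nu_4$ is zero. Hence $\mathbf E|\Delta|=o(1)$. ■

## 5. The Residual Has a Flat Spectrum

Let $s/n\to t>0$ and $\ell\ge s+3h$. Write a uniform string as $x=x'y'y$ with $|y'|=2h$ and $|y|=s$, and let $x''$ be an independent copy of $x'$. Put $v=(1\cdot x'y',\,1\cdot x''y')$. Then
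$$R_{s+2h}(x)=\mathbf E_{x''}\,g_v(y).\tag{8}$$
Define $C(y,\tilde y)=\mathbf E[g_v(y)g_v(\tilde y)]$, the expectation being over $A$ and $v$. By Lemma 4,
$$\theta:=\operatorname{Tr}C=2\,\mathbf E\|R_{s+2h}\|^2\to2e^{-t}.$$
The operator $C$ acts on a space of dimension $k^s$. We show that, on the exponential scale, its trace is spread over the whole space.

**Theorem 6** *For every $\epsilon>0$, the eigenvalues of $C$ that exceed $k^{-s+\epsilon n}$ have sum $o(1)$.*

**Proof** For $j\le s$, let $v_j$ be the pair reached from $v$ on $s-j$ further uniform letters. Define the density matrix
$$\rho_j(z,z')=\theta^{-1}k^{-j}\,\mathbf E[g_{v_j}(z)g_{v_j}(z')],\qquad z,z'\in\Sigma^j.$$
It is the partial trace of $\rho_s$ over the first $s-j$ letters. We claim that, uniformly for $4h\le j\le s-h$,
$$H(\rho_{j+h})\ge H(\rho_j)+h\ln k-o(h).\tag{9}$$

For $0\le i\le h$, obtain $D_i$ from $\rho_{j+h}$ by zeroing the entries whose row and column words differ somewhere in their first $i$ letters. Each $D_i$ is a density matrix, and $D_0=\rho_{j+h}$.

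The difference $D_i-D_{i+1}$ has one block for each $p\in\Sigma^i$ and each pair of letters $a\ne a'$. The trace norm of this block is $\theta^{-1}k^{-i-1}\|G\|_*$, where
$$G(z,z')=\mathbf E[g_{v_{j+h}}(paz)\,g_{v_{j+h}}(pa'z')].$$

Pairs of equal states contribute nothing to $G$. The pair $v_{j+h}$ has read at least $2h$ common uniform letters. For typical $A$, its law off the diagonal is therefore within $n^{-1/3}$ of $c(A)\nu_2$, for some $c(A)\in[0,1]$. Put $c(A)=0$ for the other automata.

By definition, $\nu_2$ is the off-diagonal part of the law of $u\cdot p'$, for uniform $u\in Q^2$ and $p'\in\Sigma^h$. Each pair contributes to $G$ a term of trace norm at most $4$. So, up to $o(1)$ in trace norm, $G$ is an average over $p'$ of the functions in Lemma 5 with prefix $p'p$. Thus $\|G\|_*=o(1)$.

There are $k^{i+1}(k-1)$ blocks, so $D_i-D_{i+1}$ has trace norm $o(1)$, uniformly in $i$ and $j$. The two matrices have the same partial trace over letter $i+1$. Applying (3) $h$ times gives
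$$H(\rho_{j+h})\ge H(D_h)-o(h).\tag{10}$$

The matrix $D_h$ is block diagonal. Its blocks $F_w$, for $w\in\Sigma^h$, sum to $\rho_j$. They satisfy $F_w\preceq k^{-h}F$, where
$$F(z,z')=\theta^{-1}k^{-j}\sum_{q\in Q^2}\mathbf E[g_q(z)g_q(z')],\qquad\operatorname{Tr}F\le4n^2/\theta.$$
Work on the range of $F$. Operator monotonicity of the logarithm and Klein's inequality give
$$H(D_h)=-\sum_w\operatorname{Tr}F_w\ln F_w\ \ge\ h\ln k-\operatorname{Tr}\rho_j\ln F\ \ge\ h\ln k+H(\rho_j)-\ln(4n^2/\theta).$$
Since $\ln n=o(h)$, this and (10) prove (9).

Iterating (9), and using $H\ge0$ at the last stage, we get $H(\rho_s)\ge s\ln k-o(n)$. Let the eigenvalues in the statement have sum $\theta\sigma$. There are at most $4k^{s-\epsilon n}$ of them, so
$$H(\rho_s)\le\ln2+\sigma\ln(4k^{s-\epsilon n})+(1-\sigma)s\ln k\le s\ln k-\sigma\epsilon n\ln k+\ln8.$$
Hence $\sigma=o(1)$. ■

## 6. The Learning Curve

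We can now prove the main theorem.

**Proof** [of Theorem 1] (a) Choose $\epsilon>0$ with $t+2\epsilon<\liminf\ell/n$. Put $s=\lfloor(t+2\epsilon)n\rfloor$, $R=R_{s+2h}$ and $X=X_{s+2h}$. Let $\Pi$ be the projection onto the eigenvectors of $C$ with eigenvalue above $k^{-s+\epsilon n}$, acting on the last $s$ letters. By (8), Jensen's inequality and Theorem 6,
$$\mathbf E\|\Pi R\|^2\le\operatorname{Tr}\Pi C=o(1).\tag{11}$$

Let $\varphi\in L^2(\Sigma^\ell)$ be a fixed unit vector, and put $\varphi_{x'y'}(y)=((I-\Pi)\varphi)(x'y'y)$. By (8),
$$\langle\varphi,(I-\Pi)R\rangle=\sum_{q\in Q^2}\mathbf E_{x',x'',y'}\big[\mathbb 1_{\{v=q\}}\langle\varphi_{x'y'},g_q\rangle\big].$$
Two applications of Cauchy–Schwarz bound the square of this sum by
$$n^2\sum_{q\in Q^2}\mathbf P\{v=q\mid A\}\ \mathbf E_{x',y'}\langle\varphi_{x'y'},g_q\rangle^2.$$
The expectation of this bound over $A$ is
$$n^2\,\mathbf E_{x',y'}\langle\varphi_{x'y'},C\varphi_{x'y'}\rangle\le n^2k^{-s+\epsilon n}.$$

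Condition on $V$ and sum over an orthonormal basis of $V$. The total is at most $mn^2k^{-s+\epsilon n}=o(1)$. Together with (11), this shows that the projection of $R$ onto $V$ tends to zero in probability.

The residual $R$ is orthogonal to $X$, so for every $\psi$,
$$\|\chi_A-\psi\|^2=\|R\|^2+\|X-\psi\|^2-2\langle R,\psi\rangle.\tag{12}$$
The best $\psi\in V$ is the projection of $\chi_A$ and has norm at most one, so the last term tends to zero. By Lemma 4, $\|R\|^2\to e^{-t-2\epsilon}$. Letting $\epsilon\to0$ proves (a).

(b) We use the standard fact that kernel interpolation is the best linear predictor of a random function whose second moment is the kernel. Let $\mathbb 1_B$ be the indicator of the language of a uniform DFA $B$ with at most $n$ states. Then $K_n(x,y)=\mathbf E[\mathbb 1_B(x)\mathbb 1_B(y)]$.

Given $S$, consider linear rules $\mathcal L$ that reconstruct a function from its values on $S$. By the normal equations, interpolation with $K_n$ minimizes $\mathbf E_B\|\mathbb 1_B-\mathcal L\mathbb 1_B\|^2$ among all such rules. There are $2^jj^{kj}$ automata with $j$ states, so $B$ has exactly $n$ states with probability $1-o(1)$. Since $\mathbf E\chi_A=0$,
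$$4\,\mathbf E_A\|\mathbb 1_A-\mathcal L\mathbb 1_A\|^2=\|1-\mathcal L1\|^2+\mathbf E_A\|\chi_A-\mathcal L\chi_A\|^2.\tag{13}$$

Compare interpolation with the following lookup table. It averages the values of the examples that share their last $s'=\lfloor(t-\epsilon)n\rfloor$ letters with the test string, and returns $0$ if there are none. Its squared error is at most one on every $\mathbb 1_B$. Each cell receives $k^{\epsilon n+o(n)}$ examples on average. So for this rule the right side of (13), averaged over $S$, is
$$\mathbf E\|R_{s'}\|^2+o(1)=e^{-t+\epsilon}+o(1).$$

As $\epsilon$ is arbitrary, $\mathbf E\|\chi_A-\hat\psi\|^2\le e^{-t}+o(1)$. Part (a) applies to $V=\operatorname{span}\{K_n(\cdot,x_i)\}$ and gives the matching lower bound with high probability. Convergence in probability follows.

(c) With high probability $\|\hat\psi\|\le2$. Take $X$ as in (a). Then (12) and (b) give $\|X-\hat\psi\|^2\le2\epsilon+o(1)$. The signs of $X$ and $\hat\psi$ therefore differ on a set of measure at most
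$$\mathbf P_x\{|X|\le\epsilon^{1/4}\}+2\sqrt\epsilon+o(1).$$
The classifier $\operatorname{sgn}X$ has error $\frac12(1-\mathbf E_x|X|)$, and $X$ tends in distribution to $W_{t+2\epsilon}$ by Lemma 4. The diffusion has continuous paths, and for $t>0$ its law has a density on $(-1,1)$ (Kimura, 1955). Letting $\epsilon\to0$ proves (c). ■

**Remark 7** *Theorem 1 also describes the spectrum of the covariance kernel $\kappa(x,y)=\mathbf E[\chi_A(x)\chi_A(y)]$, which equals $4K_n(x,y)-1+o(1)$. The sum of its $m$ largest eigenvalues is the largest expected squared norm of a projection of $\chi_A$ onto a fixed $m$-dimensional space. By part (a) and Lemma 4, this sum tends to $1-e^{-t}$ when $m=k^{tn+o(n)}$.*

## 7. Margin Bounds

A hyperplane of very large norm can exploit a very small correlation, so the $o(1)$ error in Theorem 6 is too weak for margins. We need a much smaller error, which we obtain over a somewhat shorter range.

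**Lemma 8** *Let $0<\varepsilon<1$, $\eta=n^{-\varepsilon/4}$, $s=\lceil\eta n\rceil$ and $\ell\ge n$. For every fixed embedding with $\|\phi(x)\|\le1$, with high probability,*
$$\|\mathbf E_x[R_s(x)\phi(x)]\|\le\exp(-2n^{1-\varepsilon}).$$

**Proof** Fix a set $U$ of $\lceil\eta n\rceil$ states. We add two requirements to the definition of a typical automaton:

- $\nu_1(U)\ge\eta/2$;
- a run from a uniform state visits $U$ within $10h$ steps with probability at most $\eta n^{o(1)}$.

The law of $\delta$ is invariant under relabeling, so in checking these we may treat $U$ as a uniformly random set. The first then holds with high probability by Chebyshev's inequality and Lemma 3(i), and the second by Markov's inequality.

Let $\mathcal F$ consist of $f$ and the transitions out of $Q\setminus U$. Let $A=(\delta,f)$ and $A'=(\delta',f)$ be conditionally independent random automata given $\mathcal F$. We study the *product chain* $(q,q')\mapsto(\delta(q,a),\delta'(q',a))$, driven by uniform letters.

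Call a pair *good* if, with probability at least $0.9$, its two runs neither meet nor visit $U$ at times $0,\dots,10h$. This depends only on $\mathcal F$. If $A$ is typical, all but a fraction $\eta n^{o(1)}$ of the pairs are good.

Call $q\in U$ *bad* if $(\delta(q,a),\delta'(q,a))$ fails to be good for some letter $a$. Given any $\mathcal F$ with the above fraction of good pairs, the states of $U$ are bad independently, each with probability at most $\eta n^{o(1)}$. By Chernoff's bound, more than $\eta^{3/2}n$ are bad with probability at most $\exp(-\eta^{3/2}n)$.

Assume for now that $A$ and $A'$ are typical and that at most $\eta^{3/2}n$ states are bad. We claim that, from any pair, the product chain visits a good pair by time $6h$ with probability at least $\eta/7$.

At time $h$, each coordinate has a law bounded by $n^{-1+o(1)}$. So with probability $1-o(1)$ neither coordinate visits $U$ during $[h,3h]$, and the chain then moves as two runs of $\delta$. By Lemma 3(i) and (ii), at time $3h$ it is good or diagonal with probability $1-o(1)$. If it is diagonal with probability below $1/2$, the claim follows.

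Otherwise, note that from a diagonal pair the coordinates move together until they reach $U$. They do so within $2h$ steps with probability at least $\nu_1(U)-n^{-1/3}\ge\eta/3$. Thus with probability at least $\eta/6$, the chain visits some $(q,q)$ with $q\in U$ during $[3h,5h]$. The first coordinate visits a bad state in this interval with probability at most $\eta^{3/2}n^{o(1)}=o(\eta)$. If $q$ is not bad, the next pair is good. This proves the claim.

Define the overlap of two measures to be the mass of their pointwise minimum. Starting from a good pair, the law of the chain at any time in $[2h,10h]$ has overlap at least $0.9-n^{-1/3}$ with the measure $\nu_2$ of $A$, by Lemma 3(ii). Overlap is concave. So, conditionally on visiting a good pair by time $6h$, the law at time $8h$ has overlap at least $0.8$ with $\nu_2$.

Two such conditional laws overlap by at least $0.6$. Hence the laws at time $8h$ from any two starting pairs overlap by at least $\eta/12$. After $s$ steps, their total variation distance is at most
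$$(1-\eta/12)^{\lfloor s/(8h)\rfloor}\le\exp(-\eta^3n).$$

Let $R,R'$ be the residuals of $A,A'$ for suffix length $s$. With $y\in\Sigma^s$ and $x',x''\in\Sigma^{\ell-s}$ independent and uniform,
$$\langle R,R'\rangle=\mathbf E[\chi_A(x'y)\chi_{A'}(x'y)]-\mathbf E[\chi_A(x''y)\chi_{A'}(x'y)].$$
Both terms are expectations of $f(q)f(q')$ after $s$ steps of the product chain. Therefore $|\langle R,R'\rangle|\le2\exp(-\eta^3n)$.

Now drop the assumptions on $A$ and $A'$. Let $\tilde R$ equal $R$ when $A$ is typical and $0$ otherwise, and define $\tilde R'$ likewise. For large $n$, we have shown that
$$\mathbf E\langle\tilde R,\tilde R'\rangle^2\le2\exp(-\eta^3n).$$
The left side is the expected squared Hilbert–Schmidt norm of $\Gamma(x,y)=\mathbf E[\tilde R(x)\tilde R(y)\mid\mathcal F]$. The kernel $K$ of $\phi$ has trace at most one, so
$$\mathbf E\|\mathbf E_x[\tilde R(x)\phi(x)]\|^2=\mathbf E\operatorname{Tr}K\Gamma\le\mathbf E\|\Gamma\|_{\mathrm{op}}\le\sqrt2\exp(-\eta^3n/2).$$
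Since $\eta^3n=n^{1-3\varepsilon/4}$, Markov's inequality completes the proof. ■

**Proof** [of Theorem 2] Take $s$ as in Lemma 8, and put $\omega=\chi_AR_s=1-\chi_AX_s\in[0,2]$. By Lemma 4 with $t=0$, we have $\mathbf E_x|\omega-1|\to0$ in probability.

(a) Averaging the margin constraints with weights $\omega(x_i)$ gives
$$\hat\gamma\sum_i\omega(x_i)\le\Big\|\sum_iR_s(x_i)\phi(x_i)\Big\|.$$
The sum on the left is $(1+o(1))m$ in probability. For $A$ satisfying Lemma 8, the right side has second moment at most $m+m^2\exp(-4n^{1-\varepsilon})=m+o(1)$. Markov's inequality gives (a).

(b) Pointwise, the hinge loss is at least $\frac12\omega\,(1-\chi_A\langle w,\phi\rangle)$. The expectation of this quantity is
$$\tfrac12\mathbf E_x\omega-\tfrac12\langle w,\mathbf E_x[R_s\phi]\rangle=\tfrac12-o(1).$$

(c) Given $S$, the Gram matrix $G=K_n(S,S)$ satisfies $G\succeq(\frac14-o(1))\,\mathbf E_A[YY^{\mathsf T}]$, by the computation behind (13). So $Y$ lies in the range of $G$, and $\mathbf E_A[Y^{\mathsf T}G^+Y]\le(4+o(1))m$. The interpolating hyperplane has margin $(Y^{\mathsf T}G^+Y)^{-1/2}$. ■

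## 8. Discussion

For typical targets and uniform strings, counting the automata that accept two strings yields an asymptotically optimal kernel. That optimum is no better than tabulating suffixes, and it requires exponentially many examples. Margin-based generalization bounds need $m\hat\gamma^2\to\infty$, so by Theorem 2 they give nothing for any kernel up to $m=\exp(n^{1-\varepsilon})$. An efficient learner with small squared error, such as that of Cheng (2026), has to choose its features after seeing labels.

Two limits of our results should be kept in mind. First, Theorem 1(a) concerns the real-valued output of the method. It does not bound the misclassification rate of an arbitrary threshold of $m$ features, which we determine only for the interpolant. Second, Theorem 2 stops short of the sample sizes $k^{tn}$ at which learning begins. We end with three questions.

1. What is the least misclassification rate attainable by thresholding $k^{tn}$ fixed features?

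2. Is the sample margin still $O(m^{-1/2})$ when $m=k^{tn}$ and $\ell/n\to\infty$? This would follow from a version of Theorem 6 that bounds the top eigenvalue after atypical automata are discarded.

3. How far does the curve $e^{-t}$ extend when $t$ grows with $n$? It must end by $t=O(\ln n)$, where the number of features exceeds the number of automata.
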